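\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\vect}[1]{\boldsymbol{#1}}
\newcommand{\mat}[1]{\boldsymbol{#1}}
\newcommand{\SET}{\mathbb{S}}
\newcommand{\CMP}{\mathbb{C}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\BIGO}{\mathcal{O}}
\newcommand{\CON}{\mathcal{C}}
\newcommand{\IMG}{\mathbf{i}}
\newcommand{\HET}{^{\mathrm{H}}}
\newcommand{\TSP}{^{\mathrm{T}}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sgn}{sgn}

\title{Noisy Compressive Phase Retrieval at the\\ Information-Theoretic Limit in Sublinear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the recovery of a quantized $K$-sparse signal $\vect{s}\in\CMP^n$, with $K=\Theta(n^\delta)$, from noisy intensities $y_i=|\vect{a}_i\HET\vect{s}|^2+w_i$, where the entries of the measurement matrix have modulus at most one. Yin, Lee, Pedarsani and Ramchandran recover most of the non-zero components with $\Theta(K\log^3 n)$ measurements and operations, or with $\Theta(K\log n)$ measurements and $\Theta(n\log n)$ operations. We determine the sample complexity of this problem, including its leading constant, and attain it in sublinear time. For every fixed $\eta>0$, our scheme recovers all components from $(1+\eta)\frac{1-\delta}{\delta}K$ measurements with $\BIGO(K\log n)$ operations. If the alphabet has at least two phases, no matrix and decoder succeed with $(1-\eta)\frac{1-\delta}{\delta}K$ measurements. For non-negative signals, the threshold is two thirds as large and is also attained. The results extend to noise almost as large as the intensities themselves. A second scheme decodes with $\BIGO(K)$ operations and, for noise of constant size, needs at most twice as many measurements.
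\end{abstract}

\section{Introduction}\label{sec:intro}

\subsection{Problem Formulation}
We work in the model of Yin, Lee, Pedarsani and Ramchandran \cite{YLPR}. A sparse vector $\vect{s}\in\CMP^n$ is observed through
$$
y_i=|\vect{a}_i\HET\vect{s}|^2+w_i,\qquad i\in[m]=\{1,\ldots,m\}.
$$
We choose the matrix $\mat{A}$ with rows $\vect{a}_i\HET$ in advance, and we must find $\vect{s}$ up to a global phase. The components of $\vect{s}$ belong to the alphabet
$$
\SET=\{u\varepsilon e^{2\pi\IMG v/L_p}: u\in[L_m],\ v\in[L_p]\}\cup\{0\},
$$
where $\varepsilon>0$, $L_m$ and $L_p$ are constants. The sparsity is $K=\Theta(n^\delta)$ for a constant $\delta\in(0,1)$. Our schemes need to know it only roughly, so we call $\vect{s}\in\SET^n$ a \emph{signal} whenever $K/2\le|\supp(\vect{s})|\le K$.

Multiplying $\mat{A}$ by a large number would make any noise harmless, so a normalization is needed. We call $\mat{A}$ \emph{admissible} if all its entries have modulus at most one. Both matrices in \cite{YLPR} are admissible.

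The noise $\vect{w}$ is any real vector that is independent of $\mat{A}$ and satisfies $\|\vect{w}\|_2\le\sigma\sqrt{m}$, where the level $\sigma=\sigma(n)$ is known. Its entries may be biased or correlated. The sub-exponential noise of \cite{YLPR} satisfies $\|\vect{w}\|_\infty\le\log^2 n$ with probability $1-n^{-\omega(1)}$, so it is covered by $\sigma=\log^2 n$. All logarithms are to base 2 unless a base is shown.

Our results are expressed through the quantities
\begin{equation}\label{eq:mstar}
\kappa=\begin{cases}1,&L_p\ge2,\\ 3/2,&L_p=1,\end{cases}
\qquad
\Gamma=\frac{\varepsilon^2K^{\kappa}}{\sigma},
\qquad
m^*=\frac{K\log(n/K)}{\log\Gamma}.
\end{equation}
For a random signal, an intensity fluctuates by at most about $\varepsilon^2K^\kappa$. Thus $\Gamma$ is roughly the number of levels that one measurement can distinguish. We assume throughout that
\begin{equation}\label{eq:range}
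\frac{\log\Gamma}{\log\log n}\to\infty,\qquad \Gamma\le n^{c_0}\ \text{ for a constant } c_0.
\end{equation}
For the noise of \cite{YLPR}, this assumption holds and $m^*=(1+o(1))\frac{1-\delta}{\kappa\delta}K$.

\subsection{Main Contributions}
We show that $m^*$ is the sharp threshold for this problem, and that reaching it requires only sublinear time. We give two constructions, the \emph{rate-optimal} scheme and the \emph{time-optimal} scheme, together with a lower bound for all matrices and decoders. Table~\ref{tab} compares the constructions with Theorems 1 and 2 of \cite{YLPR}.

\begin{table}[h]
\centering\small
\caption{Guarantees for sub-exponential noise of constant size and $L_p\ge2$. The positive constants $p$, $\eta$ and $c$ are arbitrary.}\label{tab}
\medskip
\begin{tabular}{lcccc}
\hline
 & measurements & operations & fraction recovered & failure\\
\hline
almost-linear \cite{YLPR} & $\Theta(K\log n)$ & $\Theta(n\log n)$ & $1-p$ & $\BIGO(1/K)$\\
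sublinear \cite{YLPR} & $\Theta(K\log^3 n)$ & $\Theta(K\log^3 n)$ & $1-p$ & $\BIGO(1/K)$\\
rate-optimal & $(1+\eta)\frac{1-\delta}{\delta}K$ & $\BIGO(K\log n)$ & $1$ & $\BIGO(n^{-c})$\\[2pt]
time-optimal & $(2+\eta)\frac{1-\delta}{\delta}K$ & $\BIGO(K)$ & $1$ & $\BIGO(n^{-c})$\\[2pt]
\hline
\end{tabular}
\end{table}

When $\delta>1/2$, the rate-optimal scheme can use fewer noisy measurements than there are non-zero components. Neither of our schemes needs the condition in \cite{YLPR} that $\varepsilon$ be large relative to the noise.

\section{Related Work}\label{sec:related}

\subsection{Previous Works on Robust Phase Retrieval}
Without noise, $\BIGO(K)$ measurements and nearly as few operations suffice \cite{SUPER,PhaseCode,LiNakos}. For noisy intensities, Bandeira and Mixon \cite{BM} give an efficient method with $\BIGO(K\log n)$ measurements. Iwen, Viswanathan and Wang use $\BIGO(K\log(n/K))$ measurements with a polynomial-time decoder \cite{IVW1}, and $\BIGO(K\log^5n)$ measurements with $\BIGO(K\log^6n)$ operations \cite{IVW2}. Nakos \cite{Nakos} and Li and Nakos \cite{LiNakos} obtain sublinear decoding from $\BIGO(K\log n)$ measurements when the perturbation is a tail of the signal. These results cover wider classes of signals than ours. However, the robust ones all use at least order $K\log(n/K)$ measurements, which is a factor $\log n$ above $m^*$ for noise of constant size.

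The closest information-theoretic work is by Truong and Scarlett \cite{TS}. They study approximate support recovery with i.i.d.\ Gaussian matrices at a fixed signal-to-noise ratio (SNR). As the SNR grows, their upper bound behaves like $K\log(n/K)/\log\Gamma$ with $\kappa=1$, and their lower bound behaves like $1-p$ times this quantity. The form of $m^*$ for $L_p\ge2$ is therefore suggested by their work. Their decoder is computationally intractable. We obtain exact recovery in sublinear time by designing the matrix, and our lower bound holds for every design.

\subsection{PhaseCode and Other Tools}
PhaseCode \cite{PhaseCode} treats the $n$ components as balls that are thrown into bins. A ball is \emph{active} if its component is non-zero, and a bin with exactly one active ball is a \emph{singleton}. The robust versions in \cite{YLPR} measure each bin separately. A typical bin holds a bounded amount of energy, so each such measurement carries a bounded number of bits. We keep a sparse graph, but we use it over a finite field and let many bins contribute to every measurement.

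Several of our ingredients are known. Recovering finite-field checks from noisy sums is the idea of compute-and-forward \cite{NG}, which Lee and Hong \cite{LH} applied to linear compressive sensing; see also \cite{DV}. Orthogonal designs and positional encodings are classical in weighing problems \cite{Hotelling,CM}. For linear pooled data, efficient recovery from $\BIGO(K)$ measurements is due to Hahn-Klimroth and M\"uller \cite{HM}. Field norms are a standard way to separate constellation points \cite{BVRB}. The second stage of our code is an invertible Bloom lookup table \cite{GM}.

Adding a common reference row to the rows of a sketch appears in \cite{LiNakos}. Reading a complex amplitude from two intensities is the principle of two-step holography \cite{LP}. Iterative cancellation of the quadratic term is used in optical receivers \cite{SSBI}, and the power method for removing an unknown phase comes from carrier recovery \cite{VV}. Our contribution is a construction and an analysis in which these steps together lose only an $\eta$ fraction of the rate, even though the reference is itself an unknown function of the signal. We prove all the properties of these tools that we use.

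\section{Main Results}\label{sec:main}
An \emph{operation} is an arithmetic step on real numbers (including a comparison, square root or floor), an arithmetic step in a prime field of size at most $n$, or a table access. The tables depend only on the measurement design. They have $\BIGO(n\log n)$ entries and are prepared beforehand in polynomial time. A decoder outputs a list of positions and values.

In the following theorems, $\eta\in(0,1)$ and $c\ge1$ are arbitrary constants, and $n$ is sufficiently large. Implied constants may depend on $\eta$, $c$ and the constants of the model.

\begin{theorem}\label{thm:rate}
The rate-optimal scheme uses a random admissible matrix with $m\le(1+\eta)m^*$ rows. For every signal $\vect{s}$ and every $\vect{w}$ with $\|\vect{w}\|_2\le\sigma\sqrt m$, it recovers $\vect{s}$ exactly, up to a global phase, with probability $1-\BIGO(n^{-c})$. The decoder uses $\BIGO(K\log^3n/\log^2\Gamma)$ operations, which is $\BIGO(K\log n)$ whenever $\Gamma\ge n^{\Omega(1)}$.
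\end{theorem}

\begin{theorem}\label{thm:time}
Suppose that $\Gamma/\sqrt K\ge n^{\Omega(1)}$. The time-optimal scheme uses a random admissible matrix with
$$
m\le(1+\eta)\frac{K\log(n/K)}{\log(\Gamma/\sqrt K)}
$$
rows. For every signal $\vect{s}$ and every $\vect{w}$ with $\|\vect{w}\|_\infty\le\sigma$, it recovers $\vect{s}$ exactly, up to a global phase, with probability $1-\BIGO(n^{-c})$. The decoder uses $\BIGO(K)$ operations.
\end{theorem}

The next theorem, with $p=0$, shows that the number of measurements in Theorem~\ref{thm:rate} is optimal. With $p>0$, it gives the threshold for the partial recovery considered in \cite{YLPR}.

\begin{theorem}\label{thm:lower}
Fix $p\in[0,1)$.
\begin{enumerate}
\item[(a)] Let the $w_i$ be i.i.d.\ $\mathcal N(0,\sigma^2)$. Let $\mat{A}$ be any matrix, possibly random, with $\|\vect{a}_i\|_2^2\le n$ for all $i$ and $m\le(1-\eta)(1-p)m^*$. For every decoder that outputs at most $K$ positions, there is a signal with $K$ non-zero components for which the output contains at least $(1-p)K$ of their positions with probability only $\BIGO(\Gamma^{-\eta/2})$.
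\item[(b)] An admissible matrix with at most $(1+\eta)(1-p)m^*$ rows suffices to recover at least $(1-p)K$ components of any signal with $K$ non-zero components, up to a global phase and with no false entries. The noise condition, failure probability and running time are those of Theorem~\ref{thm:rate}.
\end{enumerate}
\end{theorem}

The three theorems are proved in Appendices~\ref{app:rate}, \ref{app:time} and \ref{app:lower}.

Our rows are dense, whereas the rows in \cite{YLPR} have expected energy $\EE\|\vect{a}_i\|_2^2=\BIGO(n/K)$. Some increase in energy is unavoidable. For $L_p\ge2$ and Gaussian noise of constant variance, rows of that energy force $m=\Omega(K\log n)$; see Appendix~\ref{app:lower}. On the other hand, scaling down $\mat{A}$ is the same as increasing $\sigma$. Hence Theorem~\ref{thm:rate} gives $m=\BIGO(K)$ already with row energy $n^{1+\tau}/K$, for any constant $\tau>0$.

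The guarantees are asymptotic and hold for each fixed signal and noise vector. The value of $n$ at which they take effect is large, and we make no claim about practical performance.

\section{Rate-optimal Scheme}\label{sec:rate}
The scheme turns each pair of intensities into nearly $2\log\Gamma$ bits of exact parity checks on the signal. A sparse-graph code then recovers the signal from little more than $K\log(n/K)$ such bits.

After dividing the measurements by $\varepsilon^2$, we may assume that $\varepsilon=1$. Put
$$
\Lambda=\log n/\log\Gamma,
$$
so that $m^*=\Theta(K\Lambda)$ and $1/c_0\le\Lambda=o(\log n)$. The construction uses two constants $\theta,\gamma\in(0,1/20)$ with $\gamma c_0\le\delta/3$, which are fixed in Lemma~\ref{lem:size}. Let $q\in[\Gamma^\gamma,2\Gamma^\gamma]$ be a prime with $q\equiv1\pmod{4L_p}$. It exists for large $n$ by the prime number theorem for arithmetic progressions. All random choices below are independent.

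\subsection{Design of Measurements}

\paragraph{The code matrix.}
We define $\mat{H}\in\FF_q^{N\times n}$ by listing the entries of $\mat{H}\vect{x}$ for $\vect{x}\in\FF_q^n$. Set
$$
L=\lceil\theta^{-3}\rceil,\quad L'=\lceil(1+\theta)L\rceil,\quad C=\lceil L'^2/\theta\rceil,\quad
B=\lceil K/L\rceil,\quad K_1=\lceil6\theta K\rceil,\quad d=3+\lceil c/\delta\rceil .
$$
The \emph{first stage} has $B$ bins, each divided into $C$ cells. Every ball is placed in a uniformly random cell. Let $r=\lceil\log_q(2n/K)\rceil$. The label $\vect{\ell}_j\in\FF_q^r$ of ball $j$ is its rank among the balls of its cell, reduced modulo $q^r$ and written in base $q$. For the cells $a\in[C]$ of one bin, put
$$
X_a=\sum_{j\text{ in cell }a}x_j,\qquad \vect{Z}_a=\sum_{j\text{ in cell }a}x_j\vect{\ell}_j .
$$
The checks of this bin are
\begin{equation}\label{eq:first}
X_1,\ldots,X_C\qquad\text{and}\qquad \sum_{a=1}^Ca^l\vect{Z}_a\quad(0\le l<L').
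\end{equation}
The short checks $X_a$ indicate which cells are occupied. Once these cells are known, only about one label-sized check per active ball is needed.

The \emph{second stage} corrects the errors of the first. It has $d$ tables of $16K_1$ cells each, and every ball is placed in a uniformly random cell of each table. Let $\vect{\iota}_j\in\FF_q^{r_1}$ be the base-$q$ expansion of $j-1$, with $r_1=\lceil\log_qn\rceil$. Let $\vect{f}_j\in\FF_q^{r_2}$ be a uniformly random fingerprint, with $r_2=\lceil(c+1)\log_qn\rceil$. The checks of a cell are
\begin{equation}\label{eq:second}
\sum_jx_j,\qquad\sum_jx_j\vect{\iota}_j,\qquad\sum_jx_j\vect{f}_j,
\end{equation}
where the sums run over the balls of that cell.

\paragraph{Blocks.}
A few groups of measurements may turn out to be unreadable, so we protect the checks with a Reed--Solomon erasure code. Set
$$
T=\lfloor2/\gamma\rfloor-10,\quad J''=\lceil2c\Lambda/\gamma\rceil,\quad J'=\lceil J''/\theta\rceil,\quad J=J'+J'',\quad M=\lceil N/(J'T)\rceil .
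$$
Pad $\mat{H}$ with zero rows and cut it into matrices $\mat{H}_0,\ldots,\mat{H}_{J'-1}$ with $TM$ rows each. \emph{Block} $\nu\in[J]$ uses the matrix
$$
\mat{H}^{(\nu)}=\sum_{l=0}^{J'-1}\nu^l\mat{H}_l .
$$
By (\ref{eq:range}), we have $J<q$ for large $n$. Thus any $J'$ of the vectors $\mat{H}^{(\nu)}\vect{x}$ determine $\mat{H}\vect{x}$ by interpolation.

\paragraph{From checks to complex numbers.}
Let $\zeta=e^{2\pi\IMG/(4L_p)}$, and let $D\ge2$ be its degree over $\mathbb Q$. Then $\SET\subset\ZZ[\zeta]$. Sending $\zeta$ to an element of order $4L_p$ in $\FF_q$ defines a surjective ring homomorphism $\psi:\ZZ[\zeta]\to\FF_q$. For $\alpha\in\mathbb Q(\zeta)$, let $\|\alpha\|_*$ be the largest modulus of a Galois conjugate of $\alpha$. Put
$$
h=q^{1/D}\log^3n,\qquad \lambda=\tfrac14(2h)^{-D/2},\qquad \Delta=\lambda^T .
$$
A \emph{digit} is an element $\alpha\in\ZZ[\zeta]$ with $\|\alpha\|_*\le h$. Our constellation is
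$$
\CON=\Big\{\frac1h\sum_{l=0}^{T-1}\lambda^l\alpha_l:\ \alpha_0,\ldots,\alpha_{T-1}\text{ are digits}\Big\}.
$$
The ring $\ZZ[\zeta]$ may be dense in $\CMP$, but the bound on all conjugates keeps the points of $\CON$ apart.

\begin{lemma}\label{lem:digits}
For large $n$, the following hold.
\begin{enumerate}
\item[(a)] The map $\psi$ is injective on $\SET$.
\item[(b)] Every element of $\FF_q$ has a preimage $\alpha$ with $\|\alpha\|_*\le D^2q^{1/D}$.
\item[(c)] Every $z\in\CON$ satisfies $|z|\le2$. Its digits are unique, and they can be computed in $\BIGO(1)$ operations from any $v\in\CMP$ with $|v-z|\le\Delta$.
\end{enumerate}
\end{lemma}

We now consider one block and drop its index from most of the notation. Replace each non-zero entry of $\mat{H}^{(\nu)}$ by a preimage as in Lemma~\ref{lem:digits}(b), and keep the zeros. Call the resulting matrix $\mat{G}$, with rows $\mat{G}_1,\ldots,\mat{G}_{TM}$. Let $\mat{E}\in\CMP^{M\times n}$ be the matrix whose $k$th row is
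$$
\frac1h\sum_{l=0}^{T-1}\lambda^l\mat{G}_{(k-1)T+l+1}.
$$
The block carries the vector $\vect{z}=\mat{E}\vect{s}$. When the entries of $\mat{G}\vect{s}$ are digits, we have $\vect{z}\in\CON^M$. Applying $\psi$ to these digits gives $\mat{H}^{(\nu)}\psi(\vect{s})$.

\paragraph{The rows of $\mat{A}$.}
Each block has its own \emph{reference vector} $\vect{b}$. It is uniform in $\{\pm1\}^n$ if $L_p\ge2$, and it is the all-ones vector if $L_p=1$. Write $\rho=\vect{b}\TSP\vect{s}$.

Each block also has a mixing matrix $\mat{\Phi}=\mat{\Xi}\mat{F}\mat{\Xi}'$. Here $\mat{F}$ is the $M\times M$ Fourier matrix with entries of modulus one, and $\mat{\Xi},\mat{\Xi}'$ are diagonal matrices of random signs. With $t=\Gamma^{-3\gamma}$, the $2M$ \emph{data rows} of the block are
\begin{equation}\label{eq:data}
\tfrac12\big(\vect{b}\TSP+t(\mat{\Phi}\mat{E})_i\big),\qquad
\tfrac12\big(\vect{b}\TSP-\IMG t(\mat{\Phi}\mat{E})_i\big),\qquad i\in[M],
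\end{equation}
where $(\mat{\Phi}\mat{E})_i$ is the $i$th row of $\mat{\Phi}\mat{E}$.

The remaining rows are used to estimate $\rho$. Let $P=\lceil\log^2n\rceil$ and $Q=\lceil K/\log^3n\rceil$. Draw \emph{pilots} $\vect{\pi}_1,\ldots,\vect{\pi}_P\in\{0,1\}^n$, whose entries equal one independently with probability $1/(4K)$. All blocks share these pilots. Each block contains $Q$ copies of the row $\vect{b}\TSP$, together with the rows
\begin{equation}\label{eq:pilot}
\tfrac12\big(\vect{b}+\IMG^l\xi_{k,j}\vect{\pi}_k\big)\TSP,\qquad k\in[P],\ j\in[Q],\ 0\le l\le3,
\end{equation}
where the $\xi_{k,j}$ are random signs.

\begin{lemma}\label{lem:size}
If first $\theta$ and then $\gamma$ are chosen sufficiently small, then for large $n$ the matrix $\mat{A}$ is admissible and $m\le(1+\eta)m^*$. Moreover, $M=\Theta(K)$ and $J=\Theta(\Lambda)$.
\end{lemma}

\subsection{Decoding Algorithm}
The decoder has three steps. It declares failure if a step cannot be carried out or if it exceeds the stated time bound.

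\paragraph{Step 1: estimating the references.}
In each block, let $\hat I$ be the mean of the $Q$ measurements made with the row $\vect{b}\TSP$. Put $\rho_0=K^{\kappa-1/2}\Gamma^{-\gamma}$, and \emph{accept} the block if $\hat I\ge2\rho_0^2$. In each accepted block, use the measurements $y_{k,j,l}$ from (\ref{eq:pilot}) to compute
$$
\hat v_k=\frac1{Q\sqrt{\hat I}}\sum_{j=1}^Q\xi_{k,j}\sum_{l=0}^3\IMG^{-l}y_{k,j,l},\qquad k\in[P].
$$
Write $\sgn v=v/|v|$ and $\vartheta=\Gamma^{-1+3\gamma}$. In the first accepted block, form the set $\mathcal K=\{k:|\hat v_k|\ge1/2\}$. Select an index $k^*\in\mathcal K$ such that
\begin{equation}\label{eq:vote}
\big|(\sgn\hat v_{k^*})^{L_p}-(\sgn\hat v_k)^{L_p}\big|\le\vartheta
\quad\text{for more than half of the }k\in\mathcal K .
\end{equation}
Every accepted block then uses this same index, with its own $\hat I$ and $\hat v_{k^*}$, to set
$$
\hat\rho=\sqrt{\hat I}\;\overline{\sgn\hat v_{k^*}} .
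$$
Using one pilot for all blocks makes their estimates agree on the global phase.

\begin{lemma}\label{lem:reference}
With probability $1-\BIGO(n^{-c})$, at least $J'$ blocks are accepted, and there is a single $L_p$th root of unity $\omega$ such that every accepted block satisfies
$$
|\rho|\ge\rho_0,\qquad|\hat\rho-\omega\rho|\le\Gamma^{-1+4\gamma}|\rho| .
$$
\end{lemma}

The signals $\vect{s}$ and $\omega\vect{s}$ give the same measurements. The remaining steps will recover $\omega\vect{s}$.

\paragraph{Step 2: reading a block.}
This step is run on $J'$ accepted blocks. Let $y_i,y_i'$ be the two measurements from (\ref{eq:data}), with noise $w_i,w_i'$, and let $\vect{u}=t\mat{\Phi}\vect{z}$. Expanding the squares gives
\begin{equation}\label{eq:Y}
Y_i:=2(y_i+\IMG y_i')=\bar\rho u_i+\frac{1+\IMG}2\big(|\rho|^2+|u_i|^2\big)+2(w_i+\IMG w_i').
\end{equation}
The term $|u_i|^2$ can be far larger than the noise. Measuring it separately, or making $t$ so small that it is negligible, would lose a constant factor in the rate. We cancel it iteratively instead.

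Let $\Pi(v)$ be the point of $\CON$ within distance $\Delta$ of $v$ if there is one, and let $\Pi(v)=v$ otherwise. By Lemma~\ref{lem:digits}(c), this map is well defined and costs $\BIGO(1)$ operations. Put $U=2t\sqrt M\log n$, and define
$$
\vect{\chi}(\vect{v})_i=\min\{|t(\mat{\Phi}\vect{v})_i|,U\}^2,\qquad \vect{v}\in\CMP^M .
$$
Starting from $\vect{z}^{(0)}=\vect{0}$, perform $\lceil(\Lambda+1)/\gamma\rceil+1$ rounds of
\begin{equation}\label{eq:iterate}
\vect{z}^{(j+1)}=\Pi\left(\frac1{t\,\overline{\hat\rho}}\,\mat{\Phi}^{-1}\Big[\vect{Y}-\frac{1+\IMG}2\big(\hat I\vect{1}+\vect{\chi}(\vect{z}^{(j)})\big)\Big]\right),
\end{equation}
where $\Pi$ acts on each component.

\begin{lemma}\label{lem:read}
Fix $\vect{s}$, $\vect{w}$, and a block with its $\vect{b}$ and $\mat{E}$. Suppose that $\vect{z}\in\CON^M$ and $|\rho|\ge\rho_0$. With probability $1-n^{-\omega(1)}$ over $\mat{\Phi}$, the iteration (\ref{eq:iterate}) ends exactly at $\vect{z}$, simultaneously for all $\hat\rho$ with $|\hat\rho-\rho|\le\Gamma^{-1+4\gamma}|\rho|$.
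\end{lemma}

\paragraph{Step 3: decoding the graph.}
Extract the digits from the $J'$ blocks, apply $\psi$, and interpolate. This gives $\mat{H}\vect{x}$ for $\vect{x}=\psi(\omega\vect{s})$.

Start with $\tilde{\vect{x}}=\vect{0}$. In each first-stage bin, form $O=\{a:X_a\ne0\}$, and skip the bin if $|O|>L'$. Otherwise, assume that $\vect{Z}_a=\vect{0}$ outside $O$, and solve the Vandermonde equations (\ref{eq:first}) with $l<|O|$ for the remaining $\vect{Z}_a$. For each $a\in O$, look up a ball $j$ in cell $a$ with label $\vect{Z}_a/X_a$. If there is one, set $\tilde x_j=X_a$.

Next, subtract the contribution of $\tilde{\vect{x}}$ from the checks (\ref{eq:second}), and put all second-stage cells in a queue. A cell \emph{passes} if its current checks equal $(X,X\vect{\iota}_j,X\vect{f}_j)$ for some $X\ne0$ and $j\in[n]$. The first two checks determine the only possible $X$ and $j$. When a cell passes, add $X$ to $\tilde x_j$, update the checks of the $d$ cells containing $j$, and put these cells back in the queue. When the queue is empty, output the preimage of $\tilde{\vect{x}}$ in $\SET^n$.

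\begin{lemma}\label{lem:code}
Fix $\vect{x}\in\FF_q^n$ with at most $K$ non-zero entries. With probability $1-\BIGO(n^{-c})$, the following both hold: the procedure above computes $\vect{x}$ from $\mat{H}\vect{x}$ in $\BIGO(K\Lambda)$ operations, and every row of $\mat{H}$ has at most $\log n$ non-zero entries in $\supp(\vect{x})$.
\end{lemma}

\section{Time-optimal Scheme}\label{sec:time}
When $\Gamma$ is polynomial in $n$, the Fourier transforms are the only part of the decoder that needs more than $\BIGO(K)$ operations. They reduce the noise in each component of $\vect{z}$ by a factor of about $\sqrt K$. The time-optimal scheme omits them and uses a coarser constellation.

\subsection{Design of Measurements}
Use the construction of Section~\ref{sec:rate} with $\Gamma'=\Gamma/\sqrt K$ in place of $\Gamma$ in the definition of every parameter, including $\Lambda$. Take $\mat{\Phi}$ to be the identity matrix.

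\subsection{Decoding Algorithm}
Run the same three steps, again with $\Gamma'$ in place of $\Gamma$, and with $U=2t$. There are now a constant number of blocks and a constant number of rounds. Each round of (\ref{eq:iterate}) acts on the components separately.

\appendix
\section*{Appendix}

\section{Notations}
An event holds \emph{with overwhelming probability} if it fails with probability $n^{-\omega(1)}$. We intersect polynomially many such events, with uniform bounds, without further comment. For a fixed complex vector $\vect{v}$ and independent random signs $\xi_i$, Hoeffding's inequality for the real and imaginary parts gives
\begin{equation}\label{eq:hoeffding}
\PP\Big\{\Big|\sum_i\xi_iv_i\Big|>\|\vect{v}\|_2\log n\Big\}\le4e^{-(\log n)^2/4}=n^{-\omega(1)}.
\end{equation}
By (\ref{eq:range}), every fixed power of $\log n$ is $\Gamma^{o(1)}$. In particular, $\lambda=\Gamma^{-\gamma/2+o(1)}$. Since $T\gamma/2\le1-5\gamma$, we get
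\begin{equation}\label{eq:Delta}
\Delta\ge\Gamma^{-1+5\gamma-o(1)}.
\end{equation}
From $m=\BIGO(K\Lambda)$, $\sigma\le K^\kappa/\Gamma$ and $\kappa\ge1$, we also get
\begin{equation}\label{eq:scales}
\|\vect{w}\|_2\le\sigma\sqrt K\,\Gamma^{o(1)},\qquad
\frac{\sigma}{\rho_0\sqrt K}\le\Gamma^{-1+\gamma},\qquad
\frac{\sigma}{\rho_0^2}\le\Gamma^{-1+2\gamma}.
\end{equation}
The error $\hat I-|\rho|^2$ is the mean of $Q$ entries of $\vect{w}$, so it is determined by $\vect{w}$ alone. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:I}
\big|\hat I-|\rho|^2\big|\le\|\vect{w}\|_2/\sqrt Q\le\sigma\Gamma^{o(1)}.
\end{equation}

\section{Proof of Theorem \ref{thm:rate}}\label{app:rate}
Admissibility and the bound on $m$ are given by Lemma~\ref{lem:size}.

The root of unity in Lemma~\ref{lem:reference} is random, so we apply the other lemmas to all $L_p$ rotations $\vect{s}'$ of $\vect{s}$ by $L_p$th roots of unity. Each rotation is a fixed signal. With probability $1-\BIGO(n^{-c})$, the conclusions of Lemma~\ref{lem:code} hold for all the vectors $\psi(\vect{s}')$. Condition on such a matrix $\mat{H}$.

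By Lemma~\ref{lem:digits}(a), the support of $\psi(\vect{s}')$ is $\supp(\vect{s})$. A row of $\mat{H}^{(\nu)}$ is a combination of $J'$ rows of the padded matrix $\mat{H}$. It therefore has at most $J'\log n\le\log^2n$ non-zero entries in this support. Since $\|\cdot\|_*$ is subadditive and submultiplicative,
$$
\|(\mat{G}\vect{s}')_k\|_*\le L_mD^2q^{1/D}\log^2n\le h .
$$
Hence $\mat{E}\vect{s}'\in\CON^M$ for every block and every rotation.

The mixing matrices are independent of $\mat{H}$ and of the references. With overwhelming probability, the conclusion of Lemma~\ref{lem:read} thus holds for every rotation and every block with $|\rho|\ge\rho_0$. By a union bound, these events and the event of Lemma~\ref{lem:reference} hold together with probability $1-\BIGO(n^{-c})$.

Assume that they all hold, and take $\vect{s}'=\omega\vect{s}$. This signal produces the observed measurements, and its reference values are $\omega\rho$. Step 2 therefore returns $\mat{E}\vect{s}'$ in $J'$ blocks. Lemma~\ref{lem:digits}(c) gives the entries of $\mat{G}\vect{s}'$, and applying $\psi$ gives $\mat{H}^{(\nu)}\psi(\vect{s}')$. Interpolation gives $\mat{H}\psi(\vect{s}')$. Lemmas~\ref{lem:code} and \ref{lem:digits}(a) then show that the output is $\vect{s}'$.

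It remains to count operations. Step 1 costs $\BIGO(JPQ+P^2)=\BIGO(K)$. Step 2 runs $\BIGO(\Lambda)$ rounds on each of $\BIGO(\Lambda)$ blocks, and a round costs $\BIGO(M\log M)$ with the fast Fourier transform. Interpolation costs $\BIGO(J^3+J^2TM)=\BIGO(K\Lambda^2)$, and the rest of Step 3 costs $\BIGO(K\Lambda)$. The total is $\BIGO(K\Lambda^2\log n)$, as claimed. \qed

\section{Proof of Lemma \ref{lem:digits}}
The norm of a non-zero $\alpha\in\ZZ[\zeta]$ is the product of its $D$ conjugates. It is a non-zero integer, and all the conjugates lie in $\ZZ[\zeta]$.

(a) If $\alpha\ne0$ and $\psi(\alpha)=0$, then $\psi$ also vanishes on the norm of $\alpha$. The norm is then divisible by $q$, so $\|\alpha\|_*^D\ge q$. A difference of two elements of $\SET$ has $\|\alpha\|_*\le2L_m$. Thus $\psi$ is injective on $\SET$ once $q>(2L_m)^D$.

(b) There are more than $q$ integer combinations of $1,\zeta,\ldots,\zeta^{D-1}$ with coefficients in $[0,q^{1/D}]$. Two of them have the same image under $\psi$. Their difference $g$ satisfies $g\ne0$, $\psi(g)=0$ and $\|g\|_*\le Dq^{1/D}$.

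Given any preimage $\alpha$ of an element of $\FF_q$, write $\alpha/g$ in the same basis and round its rational coordinates to integers. This gives $g'\in\ZZ[\zeta]$ with $\|\alpha/g-g'\|_*\le D/2$. The element $\alpha-gg'=g(\alpha/g-g')$ has the same image as $\alpha$ and satisfies the required bound.

(c) Since $\lambda\le1/8$, every $z\in\CON$ has $|z|\le1/(1-\lambda)\le2$. Let $\alpha\ne\alpha'$ be digits. The identity and complex conjugation are two distinct embeddings of $\mathbb Q(\zeta)$, so the norm gives
$$
1\le|\alpha-\alpha'|^2(2h)^{D-2}.
$$
It follows that $|\alpha-\alpha'|/h\ge2(2h)^{-D/2}=8\lambda$.

Now let $z$ have digits $\alpha_0,\ldots,\alpha_{T-1}$, let $|v-z|\le\lambda^T$, and suppose that $\alpha_0,\ldots,\alpha_{l-1}$ are known, where $l<T$. Then
$$
\Big|\lambda^{-l}\Big(v-\frac1h\sum_{j<l}\lambda^j\alpha_j\Big)-\frac{\alpha_l}h\Big|
\le\frac\lambda{1-\lambda}+\lambda^{T-l}\le3\lambda .
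$$
By the separation above, this determines $\alpha_l$ uniquely.

To find $\alpha_l$, cover the disc of radius 2 with a grid of squares of side $\lambda$. For each square, store the digits $\alpha$ for which $\alpha/h$ is within $3\lambda$ of the square. Each list has $\BIGO(1)$ entries by separation, and there are $\BIGO(\lambda^{-2})=\Gamma^{\gamma+o(1)}\le n$ squares. One table access and $\BIGO(1)$ comparisons find $\alpha_l$. Since $T$ is constant, all digits are found in $\BIGO(1)$ operations. For an arbitrary $v$, we compute $\Pi(v)$ by running this procedure and checking whether it returns a point within $\Delta$ of $v$. \qed

\section{Proof of Lemma \ref{lem:size}}
The number of checks is
$$
N=BC+BL'r+16dK_1(1+r_1+r_2).
$$
For large $n$, we have $K\le BL'\le(1+3\theta)K$ and $16K_1\le100\theta K$. We also have
$$
\log_q(n/K)\le r\le\log_q(n/K)+2,\qquad
r_1+r_2\le\frac{2(c+2)}{1-\delta}\log_q(n/K)+2 .
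$$
Consequently,
$$
K\log_q(n/K)\le N\le(1+C_1\theta)K\log_q(n/K)+C_2K,
$$
where $C_1=3+200d(c+2)/(1-\delta)$, and $C_2$ depends on $\theta$ but not on $\gamma$. In particular, $N=\Theta(K\Lambda)$. Since $J'$ and $J$ are $\Theta(\Lambda)$, we get $M=\Theta(K)$.

The number of rows used in Step 1 is $JQ(1+4P)=\BIGO(K\Lambda/\log n)=o(m^*)$. There are $2JM$ data rows. Using $J/J'\le1+\theta$, $q\ge\Gamma^\gamma$ and $T\ge2(1-6\gamma)/\gamma$, we obtain
$$
m\le\frac{2(1+\theta)N}{T}+o(m^*)
\le\frac{1+\theta}{1-6\gamma}\big((1+C_1\theta)m^*+\gamma C_2K\big)+o(m^*).
$$
By (\ref{eq:range}), $K\le2c_0m^*/(1-\delta)$ for large $n$. Choose $\theta$ so that $(1+\theta)(1+C_1\theta)\le1+\eta/2$. A sufficiently small $\gamma$ then gives $m\le(1+\eta)m^*$.

A column of $\mat{H}$ has at most $1+L'r+d(1+r_1+r_2)=\BIGO(\Lambda)$ non-zero entries, and the same bound holds for $\mat{H}^{(\nu)}$. Each column of $\mat{E}$ therefore has $\ell_1$ norm at most $\BIGO(\Lambda)D^2q^{1/D}/h\le1$. The entries of $\mat{\Phi}$ have modulus at most one, so the same is true of $\mat{\Phi}\mat{E}$. Hence the rows (\ref{eq:data}) are admissible. The other rows are admissible by their definition. \qed

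\section{Proof of Lemma \ref{lem:reference}}
\emph{Accepted blocks.} By (\ref{eq:scales}) and (\ref{eq:I}), we have $|\hat I-|\rho|^2|=o(\vartheta)\rho_0^2$. Thus every block with $|\rho|\ge2\rho_0$ is accepted, and every accepted block satisfies
\begin{equation}\label{eq:modulus}
|\rho|\ge\rho_0,\qquad\sqrt{\hat I}=(1+o(\vartheta))|\rho| .
\end{equation}
If $L_p=1$, then $\rho\ge K/2\ge2\rho_0$, so all blocks are accepted.

Let $L_p\ge2$. Since $\|\vect{s}\|_2^2\ge K/2$, either the real or the imaginary part of $\rho$ has variance at least $K/4$. That part is a sum of independent centered terms bounded by $L_m$. The Berry--Esseen theorem gives
$$
\PP\{|\rho|<2\rho_0\}=\BIGO\big((\rho_0+1)/\sqrt K\big)\le C_3\Gamma^{-\gamma},
$$
where we used $\Gamma^\gamma\le n^{\delta/3}\le\sqrt K$. The references are independent, and $J=\BIGO(J'')$. So the probability that at least $J''$ blocks are rejected is at most
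$$
2^J(C_3\Gamma^{-\gamma})^{J''}\le\Gamma^{-\gamma J''/2}\le\Gamma^{-c\Lambda}=n^{-c}.
$$

\emph{Pilot estimates.} Let $v_k=\vect{\pi}_k\TSP\vect{s}$. For all complex $\rho$ and $v$,
$$
\frac14\sum_{l=0}^3\IMG^{-l}|\rho+\IMG^lv|^2=\bar\rho v .
$$
Therefore
$$
\sqrt{\hat I}\,\hat v_k=\bar\rho v_k+\frac1Q\sum_{j=1}^Q\xi_{k,j}\sum_{l=0}^3\IMG^{-l}w_{k,j,l}.
$$
By (\ref{eq:hoeffding}), with overwhelming probability the last term has modulus at most $2\|\vect{w}\|_2\log n/Q$ for all pilots and blocks. By (\ref{eq:scales}), this is at most $\rho_0\Gamma^{-1+\gamma+o(1)}$. In every accepted block we then have $\hat v_k=\bar\rho v_k/\sqrt{\hat I}+o(\vartheta)$. Together with (\ref{eq:modulus}), this shows that
\begin{equation}\label{eq:Kset}
\{k:|v_k|\ge1\}\subseteq\mathcal K\subseteq\{k:|v_k|\ge1/4\}.
\end{equation}
It also shows that, for every $k\in\mathcal K$ and every accepted block,
\begin{equation}\label{eq:phase}
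\sgn\hat v_k=\overline{\sgn\rho}\;\sgn v_k+o(\vartheta).
\end{equation}

\emph{The selected pilot.} Let $\mu=|\supp(\vect{s})|/(4K)\in[1/8,1/4]$. A pilot contains exactly one active ball with probability at least $\mu(1-\mu)\ge3\mu/4$. It contains two or more with probability at most $\mu^2/2\le\mu/8$. By Hoeffding's inequality, pilots of the first kind outnumber those of the second kind with probability $1-e^{-\Omega(P)}$. In that event, (\ref{eq:Kset}) shows that singleton pilots form a strict majority of $\mathcal K$.

A singleton pilot has $(\sgn v_k)^{L_p}=1$. By (\ref{eq:phase}), every singleton pilot satisfies (\ref{eq:vote}), so $k^*$ exists. Conversely, any index $k^*$ satisfying (\ref{eq:vote}) meets the inequality there for at least one singleton $k$. Using (\ref{eq:phase}) again, we get
$$
|(\sgn v_{k^*})^{L_p}-1|\le2\vartheta .
$$
Thus $\overline{\sgn v_{k^*}}=\omega+\BIGO(\vartheta)$ for some $L_p$th root of unity $\omega$, which does not depend on the block. By (\ref{eq:modulus}) and (\ref{eq:phase}), every accepted block has $\hat\rho=\omega\rho(1+\BIGO(\vartheta))$. The lemma follows because $\vartheta=o(\Gamma^{-1+4\gamma})$. \qed

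\section{Proof of Lemma \ref{lem:read}}\label{app:read}
Define
$$
\tilde w_i=2(w_i+\IMG w_i')+\frac{1+\IMG}2\big(|\rho|^2-\hat I\big),\qquad i\in[M].
$$
This vector is determined by $\vect{w}$. By (\ref{eq:scales}) and (\ref{eq:I}), it satisfies $\|\tilde{\vect{w}}\|_2\le\sigma\sqrt K\,\Gamma^{o(1)}$. Also, $\|\vect{z}\|_2\le2\sqrt M$ and $\mat{\Phi}^{-1}=\mat{\Xi}'\mat{F}\HET\mat{\Xi}/M$.

Apply (\ref{eq:hoeffding}) to the signs in $\mat{\Xi}'$ and, separately, to those in $\mat{\Xi}$. With overwhelming probability,
$$
\|\mat{\Phi}\vect{z}\|_\infty\le2\sqrt M\log n,\qquad
\|\mat{\Phi}^{-1}\tilde{\vect{w}}\|_\infty\le\frac{\|\tilde{\vect{w}}\|_2\log n}{M}\le\frac{\sigma\Gamma^{o(1)}}{\sqrt K}.
$$
Using (\ref{eq:scales}) and the definitions of $t$, $U$ and $\rho_0$, we conclude that
\begin{equation}\label{eq:three}
\|\vect{u}\|_\infty\le U,\qquad
\frac{U}{\rho_0}\le\Gamma^{-2\gamma+o(1)},\qquad
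\frac{\|\mat{\Phi}^{-1}\tilde{\vect{w}}\|_\infty}{t\rho_0}\le\Gamma^{-1+4\gamma+o(1)} .
\end{equation}
The rest of the proof is deterministic. It uses only (\ref{eq:Delta}), (\ref{eq:three}), and the fact that $\mat{\Phi}$ is a scalar multiple of a unitary matrix.

The first bound in (\ref{eq:three}) gives $\vect{\chi}(\vect{z})_i=|u_i|^2$. By (\ref{eq:Y}), the argument of $\Pi$ in (\ref{eq:iterate}) is therefore $\vect{z}+\vect{e}+\vect{d}^{(j)}$, where
$$
\vect{e}=\Big(\frac{\bar\rho}{\overline{\hat\rho}}-1\Big)\vect{z}+\frac{\mat{\Phi}^{-1}\tilde{\vect{w}}}{t\,\overline{\hat\rho}},
\qquad
\vect{d}^{(j)}=\frac{1+\IMG}{2t\,\overline{\hat\rho}}\,\mat{\Phi}^{-1}\big(\vect{\chi}(\vect{z})-\vect{\chi}(\vect{z}^{(j)})\big).
$$
We bound the fixed error $\vect{e}$ in the maximum norm and the varying error $\vect{d}^{(j)}$ in the Euclidean norm. Since $|\hat\rho|\ge|\rho|/2\ge\rho_0/2$ and $\|\vect{z}\|_\infty\le2$, we have
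\begin{equation}\label{eq:static}
\|\vect{e}\|_\infty\le\Gamma^{-1+4\gamma+o(1)}\le\Delta/2 .
\end{equation}
The function $v\mapsto\min\{|v|,U\}^2$ is $2U$-Lipschitz on $\CMP$, and the operator norms of $\mat{\Phi}$ and $\mat{\Phi}^{-1}$ have product one. Hence
\begin{equation}\label{eq:dynamic}
\|\vect{d}^{(j)}\|_2\le\frac{2\sqrt2\,U}{\rho_0}\|\vect{z}^{(j)}-\vect{z}\|_2\le\frac{\Gamma^{-\gamma}}4\|\vect{z}^{(j)}-\vect{z}\|_2 .
\end{equation}

Consider a component $k$. If $|d_k^{(j)}|\le\Delta/2$, then (\ref{eq:static}) shows that $\Pi$ returns $z_k$ exactly. Otherwise, since $\Pi$ moves every point by at most $\Delta$,
$$
|z_k^{(j+1)}-z_k|\le|d_k^{(j)}|+\Delta/2+\Delta\le4|d_k^{(j)}| .
$$
Summing the squares and using (\ref{eq:dynamic}), we obtain a contraction with no additive noise term:
$$
\|\vect{z}^{(j+1)}-\vect{z}\|_2\le\Gamma^{-\gamma}\|\vect{z}^{(j)}-\vect{z}\|_2 .
$$
It follows that $\|\vect{d}^{(j)}\|_2\le\sqrt M\,\Gamma^{-\gamma j}$. For $j=\lceil(\Lambda+1)/\gamma\rceil$, this is at most $\sqrt M/(n\Gamma)\le\Delta/2$. Every component of $\vect{z}^{(j+1)}$ is then correct. \qed

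\section{Proof of Lemma \ref{lem:code}}
\emph{First stage.} The number of balls in a cell is binomial with mean $n/(BC)\le n/K$. By the Chernoff bound, with overwhelming probability every cell has at most $2n/K\le q^r$ balls. The labels within each cell are then distinct.

Call a bin \emph{good} if it has at most $L'$ active balls and they lie in distinct cells. In a good bin, $O$ is exactly the set of cells with an active ball, and $\vect{Z}_a=\vect{0}$ outside $O$. The Vandermonde system is invertible because $q>C$. The bin is therefore decoded correctly.

Let $K_{\rm bad}$ be the number of active balls in bins that are not good. In any bin, the decoder writes at most as many entries as there are active balls. Hence $\vect{x}-\tilde{\vect{x}}$ has at most $2K_{\rm bad}$ non-zero entries after the first stage.

Fix an active ball. The number of other active balls in its bin has mean and variance at most $L$. By Chebyshev's inequality, this number is at least $L'$ with probability at most $1/(\theta^2L)\le\theta$. Given that the bin has at most $L'$ active balls, two of them share a cell with probability at most $L'^2/C\le\theta$. Thus $\EE K_{\rm bad}\le2\theta K$.

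Moving one active ball affects at most two bins, and a good bin has at most $L'$ active balls. The move therefore changes the number of active balls in good bins, and hence $K_{\rm bad}$, by at most $2L'$. McDiarmid's inequality gives
$$
\PP\{K_{\rm bad}>3\theta K\}\le\exp\big(-\theta^2K/(2L'^2)\big).
$$
With overwhelming probability, the residual $\vect{x}-\tilde{\vect{x}}$ has at most $K_1$ non-zero entries. We condition on such a first stage. The residual is then fixed, and the second stage is independent of it.

\emph{Second stage.} Consider an ideal decoder in which a cell passes exactly when it contains one non-zero entry of the current residual. Each pass removes that entry, so this decoder tests at most $17dK_1$ cells. If it stops with a non-zero residual, then the support of that residual is a set of $k\ge2$ balls, none of which is alone in any of its cells.

Fix a set of $k\le K_1$ balls and one table, and place these balls one at a time. If none ends up alone, at least $k/2$ of them must land in a cell already used by the set. This has probability at most
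$$
2^k\Big(\frac k{16K_1}\Big)^{k/2}=\Big(\frac k{4K_1}\Big)^{k/2}.
$$
The tables are independent, and $\binom{K_1}{k}\le(4K_1/k)^k$. So the ideal decoder fails with probability at most
$$
\sum_{k=2}^{K_1}\Big(\frac k{4K_1}\Big)^{k(d-2)/2}\le K_1(2K_1)^{-(d-2)}\le K_1^{3-d}=\BIGO(n^{-c}).
$$
Here we used that $(k/(4K_1))^k$ is decreasing for $2\le k\le K_1$.

The run of the ideal decoder does not depend on the fingerprints. The actual decoder follows the same run until it first passes a cell that the ideal decoder does not pass. Consider a test in the ideal run at which the residual, restricted to the cell, is a vector $\vect{x}'$ that does not have exactly one non-zero entry. If the first two checks propose $X\ne0$ and $j\in[n]$, then the cell passes only if
$$
\sum_ix_i'\vect{f}_i-X\vect{f}_j=\vect{0}.
$$
This is a non-trivial linear relation whose coefficients do not depend on the fingerprints. It holds with probability $q^{-r_2}\le n^{-c-1}$. A union bound over the $\BIGO(K)$ tests shows that the two runs agree with probability $1-\BIGO(n^{-c})$.

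Each bin, each subtraction of an entry, and each test costs $\BIGO(r+r_1+r_2)=\BIGO(\Lambda)$ operations. The total is $\BIGO(K\Lambda)$.

\emph{Row weights.} Every row of $\mat{H}$ is supported in one first-stage bin or one second-stage cell. The number of active balls there is binomial, with mean at most a constant $C_4$. It exceeds $\log n$ with probability at most $(eC_4/\log n)^{\log n}=n^{-\omega(1)}$. A union bound over bins and cells finishes the proof. \qed

\section{Proof of Theorem \ref{thm:time}}\label{app:time}
We follow the proof of Theorem~\ref{thm:rate} with $\Gamma'=\Gamma/\sqrt K$ in place of $\Gamma$. The parameter $\Gamma'$ satisfies (\ref{eq:range}), and now $\Lambda=\Theta(1)$.

Lemmas~\ref{lem:digits} and \ref{lem:code} do not involve the noise or $\mat{\Phi}$. Lemma~\ref{lem:size} uses only that the entries of $\mat{\Phi}$ have modulus at most one, and it gives the claimed bound on $m$. Since $\|\vect{w}\|_2\le\sigma\sqrt m$ and $\sigma\le K^\kappa/\Gamma'$, the estimates (\ref{eq:scales}) and (\ref{eq:I}) hold with $\Gamma'$. So Lemma~\ref{lem:reference} holds as well.

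For Lemma~\ref{lem:read}, it suffices to verify (\ref{eq:three}) for the identity matrix and $U=2t$. We have $\|\vect{u}\|_\infty=t\|\vect{z}\|_\infty\le U$ and $U/\rho_0\le2\Gamma'^{-2\gamma}$. The assumption $\|\vect{w}\|_\infty\le\sigma$ gives $|\hat I-|\rho|^2|\le\sigma$, and hence $\|\tilde{\vect{w}}\|_\infty\le4\sigma$. Since $\sigma=K^{\kappa-1/2}/\Gamma'$,
$$
\frac{\|\tilde{\vect{w}}\|_\infty}{t\rho_0}\le4\Gamma'^{-1+4\gamma}.
$$
This proves (\ref{eq:three}), and correctness follows as in Appendix~\ref{app:rate}.

There are $\BIGO(1)$ blocks and $\BIGO(1)$ rounds, and a round costs $\BIGO(M)=\BIGO(K)$ operations. Steps 1 and 3 also cost $\BIGO(K)$ operations. \qed

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}
(a) We again take $\varepsilon=1$. Draw the support of $\vect{s}$ uniformly among the $K$-subsets of $[n]$, and let the non-zero components be independent uniform $L_p$th roots of unity. It suffices to bound the average success probability. We condition on $\mat{A}$ and on any randomness of the decoder.

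We first show that there are numbers $\mu_i$, depending only on $\mat{A}$, such that
\begin{equation}\label{eq:spread}
\EE|y_i-\mu_i|\le4K^\kappa .
\end{equation}
If $L_p\ge2$, the phases are independent and centered. Thus $\EE|\vect{a}_i\HET\vect{s}|^2=K\|\vect{a}_i\|_2^2/n\le K$, and we take $\mu_i=0$.

If $L_p=1$, then $\vect{a}_i\HET\vect{s}$ is the sum of a sample of size $K$, drawn without replacement from the entries of $\vect{a}_i\HET$. Write it as $g+X$, where $g$ is its mean. Then $|g|\le K\|\vect{a}_i\|_1/n\le K$ and $\EE|X|^2\le K\|\vect{a}_i\|_2^2/n\le K$. With $\mu_i=|g|^2$, we get
$$
\EE\big||g+X|^2-\mu_i\big|\le2|g|\,\EE|X|+\EE|X|^2\le3K^{3/2}.
$$
In both cases, (\ref{eq:spread}) follows because $\EE|w_i|\le\sigma\le K^\kappa$.

Let $V=\{\vect{y}\in\mathbb R^m:\|\vect{y}-\vect{\mu}\|_1\le4mK^\kappa\Gamma^{\eta/2}\}$. Markov's inequality gives $\PP\{\vect{y}\notin V\}\le\Gamma^{-\eta/2}$. The volume of $V$ is
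$$
\frac{(8mK^\kappa\Gamma^{\eta/2})^m}{m!}\le(8eK^\kappa\Gamma^{\eta/2})^m .
$$
Given $\vect{s}$, the density of $\vect{y}$ is at most $\sigma^{-m}$.

For each fixed $\vect{y}$, the decoder outputs a fixed set of at most $K$ positions. A given set of $k$ positions is contained in the random support with probability at most $(K/n)^k$. So the prior probability of the signals for which this output succeeds is at most $2^K(K/n)^{(1-p)K}$. Integrating over $V$ gives
\begin{equation}\label{eq:volume}
\PP\{\text{success}\}\le\Gamma^{-\eta/2}+\big(8e\Gamma^{1+\eta/2}\big)^m\,2^K(K/n)^{(1-p)K}.
\end{equation}
For large $n$, the assumption on $m$ implies
$$
\big(8e\Gamma^{1+\eta/2}\big)^m\le\Gamma^{(1+\eta)m}\le(n/K)^{(1-\eta^2)(1-p)K}.
$$
The second term in (\ref{eq:volume}) is therefore at most $2^K(K/n)^{\eta^2(1-p)K}=n^{-\omega(1)}$. This proves (a).

The same argument proves the statement about row energy in Section~\ref{sec:main}. If $L_p\ge2$, $\sigma$ is constant and $\EE\|\vect{a}_i\|_2^2=\BIGO(n/K)$, then $\EE|y_i|=\BIGO(1)$. Take $V=\{\|\vect{y}\|_1\le C_5m\}$ with a large constant $C_5$. The success probability is then at most $1/4+C_6^m2^K(K/n)^{(1-p)K}$ for a constant $C_6$. Success with probability $1/2$ thus requires $m=\Omega(K\log n)$.

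(b) Let $p_1=\min\{1,(1+\eta/4)(1-p)\}$ and $K'=\lceil(1+\eta/4)p_1K\rceil$. Use the matrix of Theorem~\ref{thm:rate} for sparsity $K'$, with $\eta/8$ in place of $\eta$. Keep each column independently with probability $p_1$, and set the other columns to zero. This is the same as measuring the restriction of $\vect{s}$ to the kept positions.

By the Chernoff bound, with overwhelming probability the number of kept non-zero components lies between $\max\{(1-p)K,K'/2\}$ and $K'$. Theorem~\ref{thm:rate} then recovers the restricted signal exactly, up to a global phase. The number of rows is at most
$$
(1+\eta/8)(1+\eta/4)^2(1+o(1))(1-p)m^*\le(1+\eta)(1-p)m^* ,
$$
which proves (b). \qed

\begin{thebibliography}{99}\small

\bibitem{YLPR} D.~Yin, K.~Lee, R.~Pedarsani, and K.~Ramchandran, ``Fast and robust compressive phase retrieval with sparse-graph codes,'' arXiv:1606.00531, 2016.

\bibitem{SUPER} S.~Cai, M.~Bakshi, S.~Jaggi, and M.~Chen, ``SUPER: Sparse signals with unknown phases efficiently recovered,'' in \emph{Proc. IEEE ISIT}, 2014.

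\bibitem{PhaseCode} R.~Pedarsani, D.~Yin, K.~Lee, and K.~Ramchandran, ``PhaseCode: Fast and efficient compressive phase retrieval based on sparse-graph codes,'' arXiv:1408.0034.

\bibitem{LiNakos} Y.~Li and V.~Nakos, ``Sublinear-time algorithms for compressive phase retrieval,'' arXiv:1709.02917.

\bibitem{BM} A.~S. Bandeira and D.~G. Mixon, ``Near-optimal phase retrieval of sparse vectors,'' arXiv:1308.0143.

\bibitem{IVW1} M.~Iwen, A.~Viswanathan, and Y.~Wang, ``Robust sparse phase retrieval made easy,'' arXiv:1410.5295.

\bibitem{IVW2} M.~Iwen, A.~Viswanathan, and Y.~Wang, ``Fast phase retrieval from local correlation measurements,'' arXiv:1501.02377.

\bibitem{Nakos} V.~Nakos, ``Almost optimal phaseless compressed sensing with sublinear decoding time,'' arXiv:1701.06437.

\bibitem{TS} L.~V. Truong and J.~Scarlett, ``Support recovery in the phase retrieval model: Information-theoretic fundamental limits,'' arXiv:1901.10647.

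\bibitem{NG} B.~Nazer and M.~Gastpar, ``Compute-and-forward: Harnessing interference through structured codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, 2011.

\bibitem{LH} N.~Lee and S.-N. Hong, ``Coded compressive sensing: A compute-and-recover approach,'' arXiv:1601.06899.

\bibitem{DV} A.~K. Das and S.~Vishwanath, ``On finite alphabet compressive sensing,'' arXiv:1303.3943.

\bibitem{Hotelling} H.~Hotelling, ``Some improvements in weighing and other experimental techniques,'' \emph{Ann. Math. Statist.}, vol.~15, 1944.

\bibitem{CM} D.~G. Cantor and W.~H. Mills, ``Determination of a subset from certain combinatorial properties,'' \emph{Canad. J. Math.}, vol.~18, 1966.

\bibitem{HM} M.~Hahn-Klimroth and N.~M\"uller, ``Near optimal efficient decoding from pooled data,'' arXiv:2108.04342.

\bibitem{BVRB} J.~Boutros, E.~Viterbo, C.~Rastello, and J.-C. Belfiore, ``Good lattice constellations for both Rayleigh fading and Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~42, 1996.

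\bibitem{GM} M.~T. Goodrich and M.~Mitzenmacher, ``Invertible Bloom lookup tables,'' in \emph{Proc. Allerton Conference}, 2011.

\bibitem{LP} J.-P. Liu and T.-C. Poon, ``Two-step-only quadrature phase-shifting digital holography,'' \emph{Optics Letters}, vol.~34, 2009.

\bibitem{SSBI} Z.~Li, M.~S. Erk{\i}l{\i}n\c{c}, L.~Galdino, K.~Shi, B.~C. Thomsen, P.~Bayvel, and R.~I. Killey, ``Comparison of digital signal-signal beat interference compensation techniques in direct-detection subcarrier modulation systems,'' \emph{Optics Express}, vol.~24, 2016.

\bibitem{VV} A.~J. Viterbi and A.~M. Viterbi, ``Nonlinear estimation of PSK-modulated carrier phase with application to burst digital transmission,'' \emph{IEEE Trans. Inf. Theory}, vol.~29, 1983.

\end{thebibliography}
\end{document}
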